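# Learning Single-Index Models from Stationary Time Series via Biased Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence between samples biases the stochastic gradient, and a standard remedy is to downsample. Can stochastic gradient descent (SGD), with an ordinary loss and one sample per step, profit from the dependence instead? This paper answers the question for Gaussian single-index models with autoregressive inputs in dimension $d$. For the Hermite link of degree $k\ge4$, we find an explicit critical autocorrelation. Up to logarithmic factors, small-step online SGD needs $d^{k-1}$ samples below it, as on independent data, and $d$ samples suffice above it. For every link with two consecutive nonzero Hermite coefficients, any positive autocorrelation gives nearly linear sample complexity with a suitable activation. This includes links of arbitrarily large generative exponent, for which all statistical query and low-degree methods need polynomially more independent samples. The proofs use downsampling as a tool of analysis, to compute the drift and diffusion of an algorithm that discards no data.

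## 1 Introduction

A standard testbed for feature learning is the nonconvex program

$$\min_{w}\ \mathbb E\,\ell(y,\langle w,x\rangle)\quad\text{subject to }\|w\|_2=1, \tag{1}$$

where $x\sim N(0,I_d)$ and the label $y$ depends on $x$ only through $\langle\theta,x\rangle$, for an unknown unit vector $\theta$. Online SGD takes one gradient step per observation and renormalizes.

For independent observations this algorithm is well understood. The objective is flat to some order $k$, called the information exponent, near the equator $\{w\perp\theta\}$. For $k\ge3$, Ben Arous et al. (2021) show that the sample complexity is $d^{k-1}$ up to logarithms; see also Barzilai and Shamir (2026). Smoothing the loss reduces it to $d^{k/2}$ (Damian et al., 2023). Reusing samples can replace $k$ by the generative exponent $k_\star$, the smallest information exponent obtainable by transforming the label (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024; Tsiolis et al., 2025). There the improvements stop, since statistical query and low-degree algorithms need about $d^{k_\star/2}$ independent samples (Damian et al., 2024).

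When the observations form a time series, optimization theory treats dependence as an error to be controlled (Duchi et al., 2012; Chen et al., 2018; Even, 2023; Kumar and Sarkar, 2023). Yet dependence is known to help specialized learning algorithms (Bshouty et al., 2005). Cornacchia et al. (2026) show that a gradient method learns Boolean juntas from a random walk if its loss compares consecutive samples. They also prove that large-batch methods with pointwise losses gain no such advantage. Small batches escape their lower bound, and their experiments suggest a gain. This leaves the following question.

> *Can temporal dependence alone carry unmodified online SGD past the barriers for independent data? If so, how much dependence is needed?*

We answer both parts for problem (1), with inputs from a Gaussian autoregression of coefficient $\rho$.

- **A sharp threshold.** For the Hermite link of degree $k\ge4$, the sample complexity of small-step SGD drops from $d^{k-1}$ to $d$, up to logarithms, at an explicit $\rho_k$. For example, $\rho_4\approx0.562$. At $\rho=0.7$, discarding every second sample therefore raises the cost from $d$ to $d^3$.
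- **No threshold for generic links.** If the link has two consecutive nonzero Hermite coefficients, every $\rho>0$ gives $d\,\mathrm{polylog}\,d$ samples with a suitable polynomial activation, whatever $k_\star$ is.

Both results follow from criteria for general smooth losses. Their proofs face two obstacles.

- At a random start, the useful drift per step can be as small as $\eta^2\sqrt d$, where $\eta$ is the step size. The usual mixing argument has an error of order $\eta^2d$, which hides it.
- For even links the drift vanishes on the equator. The iterate must leave by noise, and dependent noise could cancel over time.

Our approach comes from the study of streaming PCA by Chen et al. (2018). They separate samples by a block of logarithmic length, compute the conditional mean and variance of an increment, and follow the resulting diffusion through three stages. We place the block in the conditioning and let SGD use every sample inside it. The updates inside the block form a small triangular system. Expanding this system identifies the bias, and a reflection argument removes the remaining error at the equator.

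Several other ideas are borrowed. Lagged conditioning appears in Duchi et al. (2012), and our lagged Dynkin formula is a form of the perturbed test function method (Kushner and Yin, 2003). Nichol et al. (2018) observe that successive SGD steps tend to increase inner products between gradients, and the analyses of sample reuse exploit a related expansion. Huo et al. (2023) expand the Markovian bias of linear stochastic approximation in order to cancel it. To our knowledge, neither the threshold nor the nearly linear guarantee was known.

**Notations:** $H_n$ is the orthonormal Hermite polynomial of degree $n$, and $f_n$ is the $n$-th Hermite coefficient of $f$. We put $L=\log d$ and let $d\to\infty$ with the label model, the loss, $\rho$ and the accuracy $\epsilon$ fixed. Positive constants $C,\kappa$ depend only on these and may change between lines. $\tilde O(x)$ denotes a quantity bounded by $L^C|x|$, where $C$ does not depend on time or step size. A quantity is *negligible* if it is $O(e^{-\kappa L^2})$.

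## 2 Bias of SGD on Time Series

We begin with the data and with the functions that describe the bias.

**Definition 1 (Single-Index Time Series).** Let $\rho\in(0,1)$. Let $x_{-1},\xi_0,\xi_1,\dots\sim N(0,I_d)$ and $\omega_0,\omega_1,\dots\sim N(0,1)$ be independent. For $t\ge0$ we observe $(x_t,y_t)$, where

$$x_t=\rho x_{t-1}+\sqrt{1-\rho^2}\,\xi_t,\qquad z_t=\langle\theta,x_t\rangle,\qquad y_t=Y(z_t,\omega_t).$$

The model is *even* if $Y(-z,\omega)=Y(z,\omega)$.

The law of a single observation does not depend on $\rho$, so neither does problem (1).

Write $g(y,u)=-\partial_u\ell(y,u)$. A gradient step moves $w$ along $\eta g x_t$. Since $\langle x_t,x_{t+s}\rangle\approx\rho^sd$, it shifts the preactivation $s$ steps later by about $\eta d\rho^sg$. The next definition records the effect of these shifts.

**Definition 2 (Drift Functions).** Let $(z_s)_{s\in\mathbb Z}$ and $(\zeta_s)_{s\in\mathbb Z}$ be independent stationary scalar autoregressions with coefficient $\rho$ and marginal $N(0,1)$. Let $y_s=Y(z_s,\omega_s)$ with independent noise. For $|m|<1$ put

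$$v_s=mz_s+\sqrt{1-m^2}\,\zeta_s,\qquad g_s=g(y_s,v_s),$$

and let $g_s',g_s''$ be the derivatives in the second argument. Define

$$\mu(m)=\mathbb E[g_0(z_0-mv_0)],\qquad \Phi(m)=\sum_{s\ge1}\rho^s\,\mathbb E[g_0g_s],$$

$$\beta(m)=\frac{1-m^2}{2}\Phi'(m)-m\Phi(m)-\frac m2\,\mathbb E[g_0^2].$$

With all expectations taken at $m=0$ and $S_i=\sum_{j<i}\rho^{i-j}g_j$, define

$$\Lambda=2\beta'(0)=\Phi''(0)-2\Phi(0)-\mathbb E[g_0^2],$$

$$\gamma=\mathbb E\Big[z_0\Big(\tfrac12g_0''S_0^2+g_0'\sum_{i<0}\rho^{-i}g_i'S_i\Big)\Big].$$

The variable $m$ stands for the overlap $\langle w,\theta\rangle$, and $\mu$ is its drift under the population gradient. The correction $\beta$ has two parts. One climbs $\Phi$, which measures the agreement between gradients at nearby times. The other pulls toward the equator, as diffusion on a sphere does. The constant $\gamma$ is the next correction at $m=0$.

In an even model, the substitution $(z,m)\mapsto(-z,-m)$ shows that $\mu$ is odd and $\Phi$ is even. In particular $\Phi'(0)=0$.

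Our main example is the correlation loss $\ell(y,u)=-y\sigma(u)$.

**Lemma 1.** *Consider the correlation loss with a polynomial activation $\sigma$. Let $\psi=\sigma'$ and $f(z)=\mathbb E[y\mid z]$, and write $C_f(\chi)=\sum_n\sqrt{n+1}\,f_nf_{n+1}\chi^n$. Then*

$$\mu(m)=(1-m^2)\sum_{n\ge1}\sqrt n\,f_n\psi_{n-1}m^{n-1},\qquad \Phi'(0)=2\sum_{s\ge1}\rho^s(1+\rho^s)C_f(\rho^s)C_\psi(\rho^s). \tag{2}$$

*If $y=H_k(z)+\varsigma\omega$ and $\sigma=H_k$ with $k\ge3$, then $\Phi'(0)=0$ and*

$$\frac\Lambda k=2k(k-1)\frac{\rho^{2k-2}}{1-\rho^{2k-2}}+2(k^2-k-1)\frac{\rho^{2k}}{1-\rho^{2k}}-1-\varsigma^2. \tag{3}$$

*In this example $\gamma>0$ whenever $k$ is odd.*

The proof is in Appendix A.

## 3 Online SGD without Downsampling

We study the usual spherical SGD, with no modification for time series.

> **Algorithm 1: Online SGD**
>
> **Input:** observations $(x_t,y_t)$ and a step size $\eta$.
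>
> 1. Draw $w_0$ uniformly from the unit sphere, independently of the data.
> 2. For $t=0,1,\dots$, set
> $$u_t=\langle w_t,x_t\rangle,\qquad \tilde w=w_t+\eta\,g(y_t,u_t)(x_t-u_tw_t),\qquad w_{t+1}=\tilde w/\|\tilde w\|_2 .$$

Each observation is used once, and only $w_t$ is stored. We write

$$m_t=\langle w_t,\theta\rangle,\qquad \Delta_t=m_{t+1}-m_t,\qquad c=\eta d.$$

Running Algorithm 1 on every $j$-th observation replaces $\rho$ by $\rho^j$. Our results therefore cover downsampled SGD as well.

## 4 Theory

We work under two assumptions.

**Assumption 1.** The function $g$ is three times continuously differentiable in $u$. The functions $Y(z,\omega)$ and $\partial_u^ig(y,u)$, $0\le i\le3$, grow at most polynomially.

**Assumption 2.** We have $\mu>0$ on $(0,1)$. For some integer $k\ge3$, the ratio $\mu(m)/m^{k-1}$ has a positive finite limit as $m\to0$.

Assumption 1 justifies the sums and derivatives in Definition 2 by dominated convergence. It allows discontinuous links and discrete labels. Assumption 2 says that the information exponent is $k$ and that the population gradient points toward $\theta$ at every positive overlap.

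Fix $\epsilon\in(0,1/2)$. Below, $A_0$ is a sufficiently large constant and $A\ge A_0$ is any fixed number.

**Theorem 1 (Nearly Linear Sample Complexity).** *Suppose that one of the following holds:*

- *(a) $\Phi'(0)>0$;*
- *(b) $\Phi'(0)=0$, $\Lambda>0$ and $\gamma>0$;*
- *(c) the model is even and $\Lambda>0$.*

*Let $\eta=1/(dL^A)$. With probability tending to one, $|m_t|\ge1-\epsilon$ for all $t\in[dL^{3A+1},d^k]$.*

**Theorem 2 (Persistence of the Barrier).** *Suppose that $k\ge4$, $\Phi'(0)=0$ and $\Lambda<0$.*

- *(i) For every step size $\eta=\eta(d)\le1/(dL^{A_0})$, we have $\max_{t\le d^{k-1}/L^{A_0}}|m_t|\to0$ in probability.*
- *(ii) Let $\eta=d^{-k/2}L^{-A}$ and condition on $m_0>0$. With probability tending to one, $m_t\ge1-\epsilon$ for all $t\in[d^{k-1}L^{A+k},d^k]$.*

Both theorems follow from Propositions 1–3 below. All proofs for this section are in Appendix B.

### 4.1 Drift and Diffusion across a Block

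Set

$$T=d^k,\qquad h=2\lceil L^2\rceil,\qquad \bar m=1-\epsilon/2.$$

Let $\mathcal F_t$ be generated by $w_0$, $x_{-1}$ and $(\xi_s,\omega_s)_{s<t}$. Although $w_t$ depends on $x_t$, the preactivations stay small.

**Lemma 2.** *Let $\eta\le1/(dL^{A_0})$. There is an event $\mathcal E$, whose complement has negligible probability, on which the following hold for all times $s,t\le2T$:*

$$|z_t|,|\omega_t|\le L,\qquad |\langle x_s,x_t\rangle-\rho^{|s-t|}d|\le L\sqrt d,\qquad \langle w_t,x_s\rangle=O(L)\ \text{ if }s\ge t-1.$$

*Moreover, with $G_t=g(y_t,u_t)$, on $\mathcal E$ we have*

$$\frac{\Delta_t}\eta=G_t(z_t-m_tu_t)-\frac c2G_t^2m_t\big(1+\tilde O(d^{-1/2})\big)+\tilde O(\eta)=\tilde O(1). \tag{4}$$

Call a time $t$ *good* if $\mathbb P(\mathcal E^c\mid\mathcal F_t)\le\mathbb P(\mathcal E^c)^{1/2}$. By Doob's maximal inequality, all times are good except with negligible probability. We measure the drift and the variance one block ahead:

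$$b_t=\frac1\eta\mathbb E[\Delta_{t+h}\mid\mathcal F_t],\qquad V_t=\frac1{\eta^2}\mathbb E\big[(m_{t+h+1}-m_t)^2-(m_{t+h}-m_t)^2\mid\mathcal F_t\big].$$

From now on $d^{-k}\le\eta\le1/(dL^{A_0})$, unless stated otherwise.

**Lemma 3.** *Let $t\le T$ be good, and suppose $m=m_t$ satisfies $|m|\le\bar m$. Then*

$$b_t=\mu(m)+c\beta(m)+\Gamma_t+\tilde O\big(\eta+c|m|(c+d^{-1/2})\big), \tag{5}$$

*where $\Gamma_t=c^2\big(\gamma+\tilde O(c+d^{-1/2})\big)$. In an even model, (5) holds with $\Gamma_t=0$. Furthermore, for a constant $V_\star>0$,*

$$V_t=\tilde O(1),\qquad V_t\ge V_\star-\tilde O(c+|m|). \tag{6}$$

The form of the error in (5) is essential. In an even model it is smaller than $c|m|$ even at $|m|\asymp d^{-1/2}$, so the sign of $\Lambda$ is visible from a random start.

The trajectory follows this drift up to diffusive fluctuations.

**Lemma 4.** *There are $M=L^C$ and an event $\mathcal G\subset\mathcal E$, whose complement has negligible probability, on which all times are good and, for $0\le s<s'\le T$,*

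$$|\Delta_s|\le\eta M,\qquad \Big|m_{s'}-m_s-\eta\sum_{t=s}^{s'-1}b_t\Big|\le\eta M\sqrt{s'-s}. \tag{7}$$

### 4.2 Dynamics of the Overlap

#### 4.2.1 Stage 1: Escape from the Equator

Near the equator $\mu$ is of order $m^{k-1}$, and the bias dominates unless the step size is very small. In cases (a) and (b) the bias pushes the iterate to the positive side. In case (c) the equator repels, and noise selects a side.

**Proposition 1.** *There is a constant $\delta\in(0,1/4)$ such that the following hold with probability tending to one.*

- *In the setting of Theorem 1, $m_s\ge\delta$ at some time $s=O(d/c^3)$. In case (c), read $|m_s|$ for $m_s$.*
- *In the setting of Theorem 2(ii), $m_s\ge\delta$ at some time $s=O(d^{k-1}L^{A+k-2})$.*

When $\Lambda<0$ the equator attracts. A step size small enough for $\mu$ to overcome the attraction is too small for a fast escape.

**Proposition 2.** *In the setting of Theorem 2(i), including $\eta<d^{-k}$, there is a constant $B<A_0$ such that, with probability tending to one,*

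$$|m_t|\le2L^B(c+d^{-1/2})\quad\text{for all }t\le d^{k-1}/L^{A_0}.$$

This proves Theorem 2(i).

#### 4.2.2 Stages 2 and 3: Traverse and Remain near the Optimum

At constant overlap the population gradient takes over.

**Proposition 3.** *Fix $\delta\in(0,1/4)$. On $\mathcal G$, if $m_s\ge\delta$, then $m_t\ge1-\epsilon$ for all $t\in[s+C_\delta/\eta,T]$. In an even model the same holds for $-m_t$.*

Propositions 1 and 3 together prove Theorem 1 and Theorem 2(ii).

### 4.3 Application to Hermite Links and Generic Links

The right side of (3) increases strictly from $-1-\varsigma^2$ to infinity on $(0,1)$. Let $\rho_k$ be its unique zero.

**Corollary 1.** *Let $y=H_k(z)+\varsigma\omega$ and $\ell(y,u)=-yH_k(u)$.*

- *If $k\ge3$ and $\rho>\rho_k$, the conclusion of Theorem 1 holds.*
- *If $k\ge4$ and $\rho<\rho_k$, the conclusions of Theorem 2 hold.*

*For each such $\rho$, the same is true for the square loss $(y-aH_k(u))^2/(2a)$ with any sufficiently small constant $a>0$.*

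Without label noise, $\rho_4\approx0.562$ and $\rho_6\approx0.64$. Hermite links have generative exponent at most two, so their difficulty on independent data depends on the algorithm. The next result also covers links that are believed to be hard for all efficient algorithms.

**Corollary 2.** *Let $f(z)=\mathbb E[y\mid z]$ have information exponent $k\ge3$, meaning that $f_1=\dots=f_{k-1}=0\ne f_k$. Suppose $f_nf_{n+1}\ne0$ for some $n$. For every $\rho\in(0,1)$ there is a polynomial activation, depending only on $f$ and $\rho$, such that the conclusion of Theorem 1 holds for the correlation loss. For every $k\ge3$, this applies to a model with binary labels and generative exponent $k$.*

A binary label carries at most one bit about $\theta$, so order $d$ samples are necessary for such models. Algorithm 1 attains this up to logarithms. On independent data with the same marginal law, the statistical query and low-degree barrier is $d^{k/2}$.

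## 5 Discussions

Downsampling brings the stochastic gradient close to the population gradient. This is the right goal when the population gradient is informative, as in PCA with an eigengap. When the population loss is flat, the discarded bias can be the strongest signal available.

The results have the following limits.

- The inputs are isotropic Gaussian autoregressions and the student is one neuron. We do not treat the Boolean walk of Cornacchia et al. (2026) or multi-index models.
- The lower bound concerns constant step sizes up to $1/(d\,\mathrm{polylog}\,d)$. It says nothing about larger steps or step size schedules.
- The criteria do not cover the critical case $\Phi'(0)=\Lambda=0$, or non-even models whose bias initially points toward negative overlap.
- The theory is asymptotic, and the logarithmic exponents are not optimized.

## A Detailed Proofs in Section 2

Since $(1-m^2)\partial_mv_s=z_s-mv_s$ and the stationary process is reversible, every loss satisfies

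$$(1-m^2)\Phi'(m)=2\sum_{s\ge1}\rho^s\,\mathbb E[g_0g_s'(z_s-mv_s)]. \tag{8}$$

We use the identities $H_n'=\sqrt nH_{n-1}$ and $zH_n=\sqrt{n+1}H_{n+1}+\sqrt nH_{n-1}$. We also use Mehler's formula: $\mathbb E[H_i(Z)H_j(Z')]=\chi^i\mathbf 1\{i=j\}$ for standard Gaussians with correlation $\chi$.

### A.1 Proof of Lemma 1

We have $\mu(m)=(1-m^2)\frac{d}{dm}\mathbb E[f(z_0)\sigma(v_0)]$, and Mehler's formula gives the first identity in (2). With $\chi=\rho^s$, it also gives

$$\mathbb E[f(z_0)z_sf(z_s)]=(1+\chi)C_f(\chi),\qquad \mathbb E[\psi(\zeta_0)\psi'(\zeta_s)]=C_\psi(\chi).$$

Substituting into (8) at $m=0$ proves the second identity.

In the Hermite example $C_f=0$, so $\Phi'(0)=0$. For $s\ge1$,

$$\mathbb E[g_0g_s]=k\,\mathbb E[H_k(z_0)H_k(z_s)H_{k-1}(v_0)H_{k-1}(v_s)],$$

which equals $k\chi^{2k-1}$ at $m=0$. Only the covariances between the $z$'s and the $v$'s depend on $m$. By Gaussian integration by parts, $d/dm$ acts on the integrand as

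$$\partial_{z_0}\partial_{v_0}+\partial_{z_s}\partial_{v_s}+\chi(\partial_{z_0}\partial_{v_s}+\partial_{z_s}\partial_{v_0}).$$

Apply this operator twice and set $m=0$. By orthogonality, only terms that differentiate each variable once survive. Their total coefficient is $2(1+\chi^2)$, so the second derivative is $2k^2(k-1)(1+\chi^2)\chi^{2k-3}$. Also $\mathbb E[g_0^2]=k(1+\varsigma^2)$ at $m=0$. Summing the geometric series gives (3).

Finally, $\gamma$ is a sum with positive weights of the terms

$$\mathbb E[z_0y_0y_iy_j]\,\mathbb E[\psi''(\zeta_0)\psi(\zeta_i)\psi(\zeta_j)]\quad(i,j<0),$$

$$\mathbb E[z_0y_0y_iy_j]\,\mathbb E[\psi'(\zeta_0)\psi'(\zeta_i)\psi(\zeta_j)]\quad(j<i<0).$$

The label noise contributes only $\varsigma^2\mathbb E[z_0H_k(z_0)]=0$. By Wick's diagram formula, a product of Hermite polynomials of nonnegatively correlated standard Gaussians has nonnegative mean. Thus every term is nonnegative.

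For odd $k$, the first term with $i=j=-1$ is positive. Indeed, $k\pm1$ and $k-3$ are even, and $H_n^2$ has a positive Hermite coefficient in every even degree up to $2n$. ∎

## B Detailed Proofs in Section 4

### B.1 Proof of Lemma 2

Let $\mathcal E$ be the event that the stated bounds on $z_t$, $\omega_t$ and $\langle x_s,x_t\rangle$ hold, together with

$$|\langle w_0,x_{-1}\rangle|\le L,\qquad |\langle w_t,\xi_s\rangle|\le L\quad(0\le t\le s\le2T).$$

These last variables are standard Gaussian, since $w_t$ is independent of $\xi_s$. Each $\langle x_s,x_t\rangle$ is a sum of $d$ independent subexponential variables. Gaussian tails, Bernstein's inequality and a union bound show that $\mathbb P(\mathcal E^c)$ is negligible.

For every vector $a$, the update gives

$$\langle w_{t+1},a\rangle=\frac{(1-\eta G_tu_t)\langle w_t,a\rangle+\eta G_t\langle x_t,a\rangle}{\sqrt{1+\eta^2G_t^2(\|x_t\|_2^2-u_t^2)}}. \tag{9}$$

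Work on $\mathcal E$ and put $D=2L/(1-\rho)$. Suppose $|\langle w_t,x_{t-1}\rangle|\le D$, which is true for $t=0$. The autoregression gives $|\langle w_t,x_s\rangle|\le\rho D+L=D-L$ for all $s\ge t$. Hence $G_t=\tilde O(1)$. Taking $a=x_t$ in (9) gives

$$|\langle w_{t+1},x_t\rangle|\le D-L+2c|G_t|\le D,$$

provided $A_0$ is large. This closes the induction.

Taking $a=\theta$ in (9) and expanding the denominator, with $\|x_t\|_2^2-u_t^2=d+\tilde O(\sqrt d)$, gives (4). ∎

### B.2 Proof of Lemma 3

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. In this proof, an index $i\in\{-1,\dots,h\}$ on $z,y,\omega$ refers to time $t+i$. Let

$$w_\perp=\frac{w_t-m\theta}{\sqrt{1-m^2}},\qquad \zeta_i=\langle w_\perp,x_{t+i}\rangle,\qquad K_{ij}=\eta\langle\tilde x_i,\tilde x_j\rangle,$$

where $\tilde x_i$ is the component of $x_{t+i}$ orthogonal to $\theta$ and $w_\perp$. Put $v_i=mz_i+\sqrt{1-m^2}\zeta_i=\langle w_t,x_{t+i}\rangle$ and $g_i=g(y_i,v_i)$.

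Given $\mathcal F_t$, the sequences $(z_i)$, $(\zeta_i)$, $(\tilde x_i)$ and $(\omega_i)$ are independent, and the first three are autoregressions. Since $t$ is good, $\mathcal E$ has positive conditional probability. The starting values therefore satisfy $z_{-1},\zeta_{-1}=O(L)$ and $\|\tilde x_{-1}\|_2^2\le2d$. On $\mathcal E$,

$$K_{ij}=c\big(\rho^{|i-j|}+\tilde O(d^{-1/2})\big), \tag{10}$$

and $\mathcal E$ is contained in

$$\mathcal E'=\{|z_i|,|\zeta_i|,|\omega_i|\le L^2\text{ and }|K_{ij}|\le2c\text{ for }0\le i,j\le h\}.$$

We use two facts repeatedly.

*Truncation.* If a variable has conditional second moment $d^{O(1)}$, multiplying it by $\mathbf 1_{\mathcal E}$ or $\mathbf 1_{\mathcal E'}$ changes its conditional mean negligibly, by Cauchy–Schwarz. This applies to $\Delta_{t+i}/\eta$, to products of two such variables, and to the explicit Taylor coefficients below.

*Mixing.* The pair $(z_i,\zeta_i)$ is conditionally Gaussian with mean $\rho^{i+1}(z_{-1},\zeta_{-1})$ and covariance $(1-\rho^{2i+2})I_2$. By Pinsker's inequality and the Markov property, the law of $(z_i,\zeta_i,\omega_i)_{i\ge h/2}$ is at negligible total variation distance from the stationary law. By Cauchy–Schwarz, polynomially growing functions of boundedly many of these variables have their stationary means, up to negligible errors.

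Since $\eta\ge d^{-k}$, negligible errors are absorbed in $\tilde O(\eta)$.

**Step 1: Reduction to a triangular system.** On $\mathcal E$, apply (9) with $a=x_{t+i}$ at times $t,\dots,t+i-1$. Each denominator is $1+\tilde O(\eta)$, and $\eta\langle x_{t+j},x_{t+i}\rangle=K_{ij}+\tilde O(\eta)$. Summing at most $h$ terms gives

$$u_{t+i}=v_i+\sum_{0\le j<i}K_{ij}\,g(y_j,u_{t+j})+\tilde O(\eta). \tag{11}$$

For $\lambda\in[0,1]$ and $|\alpha|\le\bar m$, define recursively

$$U_i(\lambda,\alpha)=\alpha z_i+\sqrt{1-\alpha^2}\,\zeta_i+\lambda\sum_{0\le j<i}K_{ij}\,g(y_j,U_j), \tag{12}$$

and set $Q(\lambda,\alpha)=g(y_h,U_h)(z_h-\alpha U_h)$.

On $\mathcal E'$, each $g(y_j,\cdot)$ and its first three derivatives are bounded on $[-3L^2,3L^2]$ by some $G=L^C$. Take $A_0$ large enough that $2chG\le1/2$. Induction then gives $|U_i|\le3L^2$, and the matrix $J=(\lambda K_{ij}\partial_ug(y_j,U_j))_{j<i}$ has absolute row sums at most $1/2$.

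Differentiate (12) in the variables $c\lambda$ and $\alpha$, noting that $|K_{ij}/c|\le2$. Each derivative of $U$ of order at most three equals $J$ times itself, plus a polynomial in lower derivatives with $\tilde O(1)$ coefficients. By induction on the order, all these derivatives are $\tilde O(1)$. Hence on $\mathcal E'$,

$$\partial_\lambda^p\partial_\alpha^qQ=\tilde O(c^p)\qquad(p+q\le3). \tag{13}$$

The same contraction, applied to the difference of (11) and (12), gives $u_{t+i}=U_i(1,m)+\tilde O(\eta)$ on $\mathcal E$. Also $u_{t+i}=v_i+\tilde O(c)$ and $m_{t+i}=m+\tilde O(\eta)$. Thus (4) yields, on $\mathcal E$,

$$\frac{\Delta_{t+h}}\eta=Q(1,m)-\frac c2mg_h^2+\tilde O\big(\eta+c|m|(c+d^{-1/2})\big). \tag{14}$$

**Step 2: The leading terms.** Taylor's formula gives

$$Q(1,m)=Q(0,m)+\partial_\lambda Q(0,m)+R(m),\qquad R(\alpha)=\int_0^1(1-\lambda)\,\partial_\lambda^2Q(\lambda,\alpha)\,d\lambda.$$

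By mixing, $\mathbb E_tQ(0,m)=\mu(m)$ up to a negligible error. Next,

$$\partial_\lambda Q(0,m)=\sum_{j<h}K_{hj}\,g_j\big[g_h'(z_h-mv_h)-mg_h\big].$$

The factor $K_{hj}$ is conditionally independent of the others, and

$$\mathbb E_tK_{hj}=\eta\rho^{h-j}(d-2)+\eta\rho^{h+j+2}\big(\|\tilde x_{-1}\|_2^2-(d-2)\big).$$

The last term is negligible, and so is the first when $j<h/2$. For $j\ge h/2$ we use mixing. The geometric tail needed to complete the series is negligible too. By (8),

$$\mathbb E_t\Big[\partial_\lambda Q(0,m)-\frac c2mg_h^2\Big]=c\beta(m)+O(\eta).$$

By (13), $R(m)=R(0)+\tilde O(c^2|m|)$ on $\mathcal E'$. Hence (5) holds with $\Gamma_t=\mathbb E_t[R(0)\mathbf 1_{\mathcal E'}]$.

**Step 3: The remainder at the equator.** By (13), $R(0)=\frac12\partial_\lambda^2Q(0,0)+\tilde O(c^3)$ on $\mathcal E'$. With $g$ and its derivatives now evaluated at $(y_i,\zeta_i)$,

$$\tfrac12\partial_\lambda^2Q(0,0)=z_h\Big[\tfrac12g_h''\Big(\sum_{j<h}K_{hj}g_j\Big)^2+g_h'\sum_{j<i<h}K_{hi}K_{ij}\,g_i'g_j\Big].$$

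Replacing each $K_{ij}$ by $c\rho^{i-j}$ costs $\tilde O(c^2d^{-1/2})$ on $\mathcal E$, by (10). Terms with an index below $h/2$ then have negligible weight, and mixing applies to the rest. This gives the stated formula for $\Gamma_t$.

Suppose now that the model is even. At $\alpha=0$, recursion (12) depends on the $z_i$ only through the labels. Therefore

$$R(0)\mathbf 1_{\mathcal E'}=z_h\,F(|z_0|,\dots,|z_h|,\zeta,\omega,K)$$

for some function $F$, and this product is $\tilde O(c^2)$. Represent the autoregression as

$$z_i=\rho^{i+1}W(\rho^{-2i-2}-1),$$

where $W$ is a Brownian motion started at $z_{-1}$, independent of $(\zeta,\omega,K)$.

Reflecting $W$ after its first zero preserves its law and every $|z_i|$. If that zero occurs before time $\rho^{-2h-2}-1$, the reflection changes the sign of $z_h$. This event thus contributes exactly zero to $\Gamma_t$. Its complement has probability at most $|z_{-1}|(\rho^{-2h-2}-1)^{-1/2}$, which is negligible. So $\Gamma_t$ is absorbed in the error of (5).

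**Step 4: The variance.** The bound $V_t=\tilde O(1)$ follows from (4) and truncation. Put $q_i=z_ig(y_i,\zeta_i)$. By (4) and (11), $\Delta_{t+i}/\eta=q_i+\tilde O(c+|m|)$ on $\mathcal E$. Hence

$$V_t=\mathbb E_t\Big[q_h^2+2\sum_{j<h}q_jq_h\Big]+\tilde O(c+|m|).$$

For $j<h/2$, truncate to $|z_j|,|\zeta_j|\le L^2$ and condition on $\mathcal F_{t+j+1}$. The mixing argument, restarted at $j$, shows that the conditional mean of $q_h$ is negligibly far from $\mu(0)=0$. These terms are negligible.

For $h/2\le j<h$, use the stationary law and average over $\omega_j$ and $\omega_h$. Mehler's formula expresses $\mathbb E[q_jq_h]$ as a sum of squared Hermite coefficients times powers of $\rho$, so it is nonnegative.

This proves (6) with $V_\star=\mathbb E[z_0^2g(y_0,\zeta_0)^2]$, computed under the stationary law. If $V_\star$ were zero, then $g(Y(z,\omega),u)$ would vanish almost everywhere. That would force $\mu\equiv0$, contrary to Assumption 2. ∎

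### B.3 Proof of Lemma 4

By (4), $|\Delta_t|\le\eta M_0$ on $\mathcal E$ for some $M_0=L^C$. Let $\bar\Delta_t$ be $\Delta_t$ clipped to this range. Along each residue class of $t$ modulo $h+1$, the variables

$$\bar\Delta_{t+h}-\mathbb E[\bar\Delta_{t+h}\mid\mathcal F_t]$$

are martingale differences bounded by $2\eta M_0$. Apply Azuma's inequality and a union bound over all classes and all windows $[s,s')$. Except with negligible probability, their sum over every window is at most $2(h+1)\eta M_0L\sqrt{s'-s}$ in absolute value.

On $\mathcal E$, clipping changes no increment. At good times it changes the conditional means negligibly. Finally, $\sum_{t=s}^{s'-1}\Delta_{t+h}$ differs from $m_{s'}-m_s$ by at most $2h\eta M_0$. These bounds give (7). ∎

We record a deterministic consequence.

**Lemma 5.** *Work on $\mathcal G$. Let $\nu\in(0,1]$, $e=\eta M^2/\nu$ and $q\ge p+2e$. Suppose that $b_t\ge\nu$ whenever $t\le T$ and $m_t\in[p,q]$, and that $m_s\ge p+e$. Then*

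$$m_t\ge q-2e\quad\text{for all }t\in\Big[s+1+\frac{2(q-p)}{\eta\nu},\,T\Big].$$

*Proof.* We have $M\sqrt n\le\nu n/2+M^2/(2\nu)$. By (7), any $n$ consecutive steps taken from points of $[p,q]$ therefore change the overlap by at least $\eta\nu n/2-e/2$. Starting from $m_s$, the overlap cannot exit below $p$, and it exceeds $q$ within the stated time.

Every later return to $[p,q]$ starts above $q-\eta M\ge q-e$. The same estimate keeps it above $q-3e/2$ until it exceeds $q$ again. ∎

### B.4 Proof of Proposition 1

With probability tending to one, $2/(L\sqrt d)\le|m_0|\le L/\sqrt d$.

For Theorem 1, choose $\delta<1/5$ so small that, on $0<|m|\le2\delta$, we have $\beta(m)\ge\beta(0)/2>0$ in case (a) and $\beta(m)/m\ge\Lambda/4$ in cases (b) and (c). Here $c=L^{-A}$, and each term $\tilde O(c+d^{-1/2})$ tends to zero when $A_0$ is large.

**Cases (a) and (b).** Let $m_t\in[-d^{-1/4},2\delta]$. By Assumption 2, $\mu(m_t)\ge-Cd^{-1/2}$.

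In case (a), (5) gives $b_t\ge\kappa c$. In case (b), $\Gamma_t\ge c^2\gamma/2$. For $m_t\ge0$, the term $c\beta(m_t)$ dominates the error proportional to $c|m_t|$. For $m_t<0$, both are $O(d^{-1/4})=o(c^2)$. The error $\tilde O(\eta)$ is also $o(c^2)$.

In both cases $b_t\ge\kappa c^2$ on the interval. Apply Lemma 5 with $\nu=\kappa c^2$, for which $e=o(d^{-1/4})$. The overlap reaches $\delta$ in $O(1/(\eta c^2))=O(d/c^3)$ steps.

**Case (c).** Since $\mu$ is odd, $m\mu(m)\ge0$. At a good time with $|m_t|\le\delta$, (5) gives

$$m_tb_t\ge\kappa cm_t^2-\tilde O(\eta|m_t|).$$

Let $r=L^B/\sqrt d$ for a large constant $B$ independent of $A$, and let $\phi(m)=\log(m^2+r^2)$. Then

$$\phi'=\frac{2m}{m^2+r^2},\qquad \phi''=\frac{2(r^2-m^2)}{(m^2+r^2)^2},\qquad |\phi'''|\le\frac C{r^3}.$$

Expand $\phi(m_{t+h+1})$ and $\phi(m_{t+h})$ about $m_t$. Using $\eta c=L^{2B}\eta^2/r^2$, we obtain

$$\begin{aligned}\mathbb E[\phi(m_{t+h+1})-\phi(m_{t+h})\mid\mathcal F_t]&=\eta\phi'(m_t)b_t+\frac{\eta^2}2\phi''(m_t)V_t+\tilde O(\eta^3/r^3)\\&\ge\frac{\eta^2}{r^2}\Big[2\kappa L^{2B}\frac{m_t^2}{m_t^2+r^2}+\frac{r^2\phi''(m_t)}2V_t-\tilde O(r+\eta/r)\Big].\end{aligned}$$

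The last term in the bracket tends to zero. There are two regions.

- If $|m_t|\le r/2$, then $r^2\phi''\ge24/25$, and $V_t\ge V_\star/2$ by (6).
- If $|m_t|>r/2$, the first term is at least $2\kappa L^{2B}/5$. For large $B$ it dominates the second, which is $\tilde O(1)$.

In both regions the bracket is at least a constant $\kappa'>0$.

Let $\tau$ be the first time that is not good or has $|m_t|>\delta$, capped at $T$. Since $\{t<\tau\}\in\mathcal F_t$, summing over $t<\tau$ gives

$$\frac{\kappa'\eta^2}{r^2}\,\mathbb E\tau\le\mathbb E[\phi(m_{\tau+h})-\phi(m_h)]\le\log(1+r^{-2})\le L.$$

Thus $\mathbb E\tau\le CL^{2B+1}d/c^2$. If $A_0\ge2B+2$, Markov's inequality gives $\tau\le d/c^3<T$ with probability tending to one. All times are good on $\mathcal G$, so there $|m_\tau|>\delta$.

**The setting of Theorem 2(ii).** Put $r=1/(L\sqrt d)$, so that $m_0\ge2r$ with conditional probability tending to one. Here $c=d^{1-k/2}L^{-A}$, and $c^2\le\eta$ because $k\ge4$. Since $\beta(0)=0$, (5) gives

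$$b_t=\mu(m_t)+O(cm_t)+\tilde O(\eta)\qquad\text{for }m_t\in[r,1/2].$$

We have $c/r^{k-2}=L^{k-2-A}$ and $\eta/r^{k-1}=\tilde O(d^{-1/2})$. Therefore $b_t\ge\kappa m_t^{k-1}$ on this interval.

For each $x=2^jr\le1/10$ in turn, apply Lemma 5 on $[x,5x]$ with $\nu=\kappa x^{k-1}$. For large $A_0$ we have $e/x\le M^2L^{k-A}/\kappa\le1/2$. The overlap thus grows from at least $2x$ to at least $4x$ in $O(1/(\eta x^{k-2}))$ steps. It ends above $1/5$, and the total time is $O(1/(\eta r^{k-2}))=O(d^{k-1}L^{A+k-2})$. ∎

### B.5 Proof of Proposition 2

Put $r=L^B(c+d^{-1/2})$. Choose $B$ large, and then $A_0\ge2kB$. Then $r\to0$, and $|m_0|\le r$ with probability tending to one.

If $\eta<d^{-k}$, Lemma 2 bounds the movement in $d^{k-1}$ steps by $\tilde O(1/d)$, which proves the claim. Otherwise, work on $\mathcal G$.

We have $\beta(0)=0$, $\beta'(0)<0$ and $c^2+\eta\le crL^{-B}$. For $r\le|m_t|\le2r$, (5) therefore gives

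$$\operatorname{sign}(m_t)\,b_t\le Cr^{k-1}-2\kappa cr.$$

Suppose $|m_t|$ first exceeds $2r$ at a time $s'\le T$. Let $s-1$ be the last earlier time with $|m_{s-1}|\le r$, and put $n=s'-s$. Since $\eta M\le r/4$, we have $|m_s|\le5r/4$, and the sign is constant on $[s,s']$. By (7),

$$\frac{3r}4\le\eta n(Cr^{k-1}-2\kappa cr)+\eta M\sqrt n\le\eta nr(Cr^{k-2}-\kappa c)+\frac{M^2}{4\kappa dr}.$$

The last term is at most $r/4$, because $dr^2\ge L^{2B}$. Hence

$$\eta n\,(Cr^{k-2}-\kappa c)\ge\tfrac12. \tag{15}$$

In particular $c=O(r^{k-2})$. If $c\ge d^{-1/2}$, then $r^{k-2}\le r^2\le4L^{2B}c^2=o(c)$, a contradiction. So $r\le2L^B/\sqrt d$, and (15) gives

$$n\ge\frac{d}{2Cc\,r^{k-2}}\ge\frac{\kappa d}{r^{2k-4}}>\frac{d^{k-1}}{L^{2kB}}\ge\frac{d^{k-1}}{L^{A_0}}.$$

Since $s'\ge n$, the claim follows. ∎

### B.6 Proof of Proposition 3

On $[\delta/2,\bar m]$, the continuous function $\mu$ has a positive minimum, and the other terms of (5) tend to zero uniformly. Apply Lemma 5 on this interval with a constant $\nu$. Then $e\to0$, so $\bar m-2e\ge1-\epsilon$. In an even model $\mu$ is odd, and the same argument applies to $(-m_t,-b_t)$. ∎

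### B.7 Proof of Corollary 1

By (2), $\mu(m)=k(1-m^2)m^{k-1}$, so both assumptions hold. By Lemma 1, $\Phi'(0)=0$, and $\Lambda$ has the sign of $\rho-\rho_k$. Above $\rho_k$, use Theorem 1(c) for even $k$ and Theorem 1(b) for odd $k$. Below $\rho_k$, use Theorem 2.

The square loss adds $-aH_k(u)H_k'(u)$ to $g$. This leaves $\mu$ unchanged, because $z_0-mv_0$ is centered and independent of $v_0$. In (8) at $m=0$, each new term contains one of the factors $\mathbb E[y_0z_s]$, $\mathbb E[y_sz_s]$ or $\mathbb E[z_s]$, all of which vanish. So $\Phi'(0)$ is still zero. Finally, $\Lambda$ and $\gamma$ are polynomials in $a$, so their strict signs persist for small $a$. ∎

### B.8 Proof of Corollary 2

The power series $C_f$ converges on the open unit disc and is not identically zero. Its zeros cannot accumulate at $0$, so $C_f(\rho^s)\ne0$ for some $s$. For $j>k$ and $a>0$, take

$$\sigma'=\operatorname{sign}(f_k)H_{k-1}+a(H_j\pm H_{j+1}).$$

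By (2),

$$\Phi'(0)=\pm2a^2\sqrt{j+1}\sum_{s\ge1}\rho^{s(j+1)}(1+\rho^s)C_f(\rho^s).$$

Since $C_f$ is bounded on $[0,\rho]$, the first nonzero term dominates the sum when $j$ is large. Fix such a $j$, and choose the sign that makes $\Phi'(0)>0$. Again by (2), uniformly on $(-1,1)$,

$$\mu(m)=(1-m^2)m^{k-1}\big(\sqrt k|f_k|+O(a)\big).$$

Assumption 2 therefore holds for small $a$, and Theorem 1(a) applies.

For the last claim, note that the Gram matrix of $H_0,\dots,H_{k+1}$ under the Gaussian measure restricted to $[-1,1]$ is invertible. Hence some polynomial multiplied by $\mathbf 1_{[-1,1]}$ has coefficients $f_0=\dots=f_{k-1}=0$ and $f_k=f_{k+1}>0$. Rescale it so that $|f|\le1$.

Let $y\in\{-1,1\}$ have conditional mean $f(z)$, which is realized by thresholding $\omega$. Every function of a binary label is affine, so no transformation lowers the information exponent. The generative exponent is therefore $k$. ∎
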